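\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\paradot}[1]{\par\vspace{1.3ex}\noindent{\bf\boldmath #1.}}
\newcommand{\qed}{\hspace*{\fill}\rule{1.4ex}{1.4ex}\par}
\newcommand{\leqa}{\overset{+}{\leq}}
\newcommand{\geqa}{\overset{+}{\geq}}
\newcommand{\equa}{\overset{+}{=}}
\newcommand{\leqm}{\overset{\times}{\leq}}
\newcommand{\geqm}{\overset{\times}{\geq}}
\newcommand{\eqm}{\overset{\times}{=}}
\newcommand{\Km}{K\!m}
\newcommand{\KM}{K\!M}
\newcommand{\X}{{\cal X}}
\newcommand{\fact}[1]{$(\mathit{#1})$}

\begin{document}

\title{\bf On the Instantaneous Error\\ of Universal Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Solomonoff's universal distribution $M$ makes few errors in total on
every computable sequence, but this says little about a prescribed
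time $n$. Hutter (2007) showed that the probability of a wrong symbol
at time $n$ is $O(2^{2k-K(n)})$, where $k$ is the monotone complexity
of the sequence. I replace $2k$ by $k+K(k)$ and show that this is
optimal within an additive constant, for every large $k$ and every
universal machine. For normalized $M$, I also determine the error on
each individual string within a factor polynomial in $k$: it is
$2^{-K(n|p)}$, where $p$ is a shortest monotone program for the
string. The earlier upper and lower bounds were a factor $4^k$ apart.
For a fixed computable sequence and $n\to\infty$, the term $K(k)$
shrinks to the inverse busy beaver function of $k$. This last term is
necessary, up to its own logarithm.
\end{abstract}

\centerline{\bf\small Keywords}
\begin{quote}\small
Sequence prediction, Solomonoff prior, instantaneous bounds,
Kolmogorov complexity, monotone complexity, busy beaver function.
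\end{quote}

\tableofcontents

%=====================================================================
\section{Introduction}\label{secInt}
%=====================================================================

\begin{quote}\it
``That the sun will not rise to-morrow is no less intelligible a
proposition, and implies no more contradiction, than the affirmation,
that it will rise.''\par
\hfill --- {\sl David Hume (1748)}
\end{quote}

How sure should we be of the next sunrise? How sure of the next
eclipse, whose law takes longer to write down? Are some dates more
dangerous than others, and what does this have to do with the law?
Each of these questions concerns a single prediction. A guarantee
that errors are rare over an infinite future does not answer them.

Solomonoff's universal distribution $M$ \cite{Sol64,Sol78} is mainly
known for guarantees of the cumulative kind. For a single prediction,
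Hutter \cite[Eq.(17)]{Hut07} obtained
\begin{equation}\label{old}
  2^{-K(n)} \;\leqm\; M(\bar x_n|x_{<n}) \;\leqm\; 2^{2\Km(x_{1:n})-K(n)}
\end{equation}
for all strings $x_{1:n}$ and symbols $\bar x_n\neq x_n$. Here $K$ is
prefix complexity, $\Km$ is monotone complexity, and $\leqm$ hides a
constant factor. This settles the case of the sunrise sequence
$1^\infty$. For a sequence of complexity $k$, however, the two sides
differ by a factor $4^k$.

The rate $2^{-K(n)}$ also appears in
\cite[Sec.4]{CHS07}, \cite[Sec.8.2]{RH11}, and \cite{LH15}, where it
is extended to normalized $M$. In these works the constant factor
depends on the sequence. Bauwens and Kuznetsov \cite{BK26} recently
bounded sums of errors on selected bits of otherwise arbitrary
sequences, which is a cumulative question. To my knowledge,
\eqref{old} has remained the best instantaneous bound that is uniform
in the sequence.

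The goal of this paper is to find the true dependence on the
sequence. Let $W(n,k)$ be the largest value of $M(\bar x_n|x_{<n})$
over all strings with $\Km(x_{1:n})\leq k$. The main results are that,
for all large $k$,
\begin{align*}
  \sup_n\; \log_2\big[2^{K(n)}W(n,k)\big] &\;=\; k+K(k)+O(1),\\
  \limsup_{n\to\infty}\; \log_2\big[2^{K(n)}W(n,k)\big]
     &\;=\; k+\kappa(k)+O(\log\kappa(k)),
\end{align*}
where $\kappa(k):=\min_{j\geq k}K(j)$ grows more slowly than every
unbounded nondecreasing computable function. Bound \eqref{old} places
both quantities only between $O(1)$ and $2k+O(1)$.

Section \ref{secSetup} fixes notation and lists the facts I use.
Section \ref{secBnd} gives the new bound and a two-sided estimate for
individual strings. Section \ref{secWorst} shows that the bound is
optimal. Section \ref{secLong} treats the limit $n\to\infty$, and
Section \ref{secDisc} discusses what remains open. The proofs are in
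Appendix \ref{secApp}.

The new results are the upper bounds \eqref{main} and \eqref{KC}, the
estimate \eqref{date}, and Theorems \ref{thmWorst} and \ref{thmLong}.
The lower bounds in Theorem \ref{thmMain} are immediate from standard
facts and are included for comparison.

%=====================================================================
\section{Prediction Error and Complexity}\label{secSetup}
%=====================================================================

This section defines the error to be bounded and collects the
required properties of Kolmogorov complexity.

\paradot{Notation}
The alphabet $\X$ is finite and contains 0 and 1. A string
$x=x_{1:n}=x_{<n}x_n$ has length $\ell(x)=n$, and $\epsilon$ is the
empty string. The symbol $\bar x_n$ is any element of $\X$ other than
$x_n$, and $x*$ is any string starting with $x$. Logarithms are
binary. The relations $\leqa$ and $\leqm$ hold within an additive and
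a multiplicative constant, respectively. These constants, and those in
$O(\cdot)$, depend only on $\X$ and the reference machines, unless
stated otherwise. {\em They never depend on the sequence or on $n$
or $k$.}

\paradot{Complexities}
Fix a universal monotone Turing machine $U$, with one-way binary input
and one-way output. $M(x)$ is the probability that $U$ prints $x*$ on
uniformly random input, and $M(a|x):=M(xa)/M(x)$. It is a positive
lower semi-computable semimeasure, so $\sum_a M(xa)\leq M(x)\leq 1$,
and its sum over any prefix-free set is at most 1. Let
$\KM(x):=-\log M(x)$, and let $\Km(x)$ be the length of a shortest
input on which $U$ prints $x*$. For an infinite sequence, $\KM$ and
$\Km$ are the limits over its prefixes. $C$ and $K$ denote plain and
prefix complexity, and $w^*$ is the first shortest prefix program for
$w$. Prefix machines also read their program from a one-way tape.

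Facts \fact{a}--\fact{e} below can be found in \cite{LV08,SUV17}.
Fact \fact{f} is due to Levin; see \cite{ZL70,Gac83} and
\cite[Thm.6]{Hut06}. The constants in \fact{a}--\fact{c} and in the
last part of \fact{e} depend on the fixed machine or function named
there.
\begin{itemize}\itemsep=0ex
\item[\fact{a}] $\KM(x)\leq\Km(x)\leqa K(x)$. If a fixed monotone
  machine prints $x*$ on input $p$, then $\Km(x)\leqa\ell(p)$.
\item[\fact{b}] Coding theorem: If $P(z|w)\geq 0$ is lower
  semi-computable in $(z,w)$, then $P(z|w)\leqm 2^{-K(z|w)}$ for all
  $z$ and all those $w$ for which $\sum_z P(z|w)\leq 1$.
\item[\fact{c}] For partial computable $f$ we have
  $\sum_{z:f(z)=u}2^{-K(z|w)}\leqm 2^{-K(u|w)}$, hence
  $K(f(z)|w)\leqa K(z|w)$. Also $C(f(z))\leqa C(z)$.
\item[\fact{d}] $K(z)\leqa K(w,z)\equa K(w)+K(z|w^*)\leqa K(w)+K(z|w)$,
  and the last inequality is an equality within $O(\log(K(w)+2))$.
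\item[\fact{e}] $K(j)\leqa\log j+2\log\log j$ for integers $j\geq 2$.
  A computable integer function $g$ satisfies $K\leqa g$ iff
  $\sum_j 2^{-g(j)}<\infty$.
\item[\fact{f}] $\Km(x)\leqa\KM(x)+2\log(\Km(x)+1)$.
\end{itemize}

\paradot{The instantaneous error}
For $x=x_{1:n}$ with $n\geq 1$, define the off-sequence mass and the
error of Solomonoff's normalized predictor by
\[
  B(x) \;:=\; \sum_{a\neq x_n}M(x_{<n}a)
  \qquad\mbox{and}\qquad
  e(x) \;:=\; \frac{B(x)}{M(x)+B(x)}.
\]
Since $M(x)+B(x)\leq M(x_{<n})$, we have
\begin{equation}\label{eB}
  M(\bar x_n|x_{<n}) \;\leq\; e(x)
  \;\leq\; \min\Big\{1,\frac{B(x)}{M(x)}\Big\} \;\leq\; 2e(x).
\end{equation}
So an upper bound on $e(x)$, or a lower bound on
$M(\bar x_n|x_{<n})$, holds for both predictors.

\paradot{Decisions}
The error $e$ also controls any loss $\ell_{ay}\in[0,1]$. Let action
$y$ minimize the $M$-expected loss given $x_{<n}$, and let $y'$ be any
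other action. Then $\sum_a M(x_{<n}a)(\ell_{ay}-\ell_{ay'})\leq 0$,
so $M(x)(\ell_{x_ny}-\ell_{x_ny'})\leq B(x)$. By \eqref{eB}, the
regret at time $n$ is at most $2e(x)$.

%=====================================================================
\section{Sharp Instantaneous Bounds}\label{secBnd}
%=====================================================================

I first explain where the factor 2 in \eqref{old} comes from and how
to avoid it. I then state the main bound and draw some consequences.

\paradot{Paying for the sequence once}
The proof of \eqref{old} in \cite{Hut07} follows one program $p$. The
strings that leave its output form a prefix-free set, so the coding
theorem applies to their masses. The program is paid for twice: once
to describe this set, and once to bound the denominator $M(x_{<n})$.

I also use the coding theorem, but apply it to all strings of large
a priori probability together. They form a tree that can be enumerated
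from the threshold alone. The same tree, with a count of its leaves,
gives fact \fact{f}. The difficulty is that a branch leaving one path
of the tree may itself belong to the tree, so the same mass is counted
repeatedly. Capping each branch at the threshold removes this problem.
For every $\theta>0$,
\begin{equation}\label{tree}
  \sum_{x\neq\epsilon\,:\,M(x)\geq\theta}\min\{\theta,B(x)\} \;\leq\; 2.
\end{equation}
The sum is over strings of all lengths. With $\theta=2^{-k}$ and
\eqref{eB} it gives $\sum_{x:\KM(x)\leq k}e(x)\leq 2^{k+1}$, with no
hidden constant. Its main consequence is the following.

\begin{theorem}[Instantaneous bounds]\label{thmMain}
For every string $x=x_{1:n}$ and every integer $k\geq\KM(x)$, in
particular for $k=\Km(x)$,
\begin{equation}\label{main}
  M(\bar x_n|x_{<n}) \;\leq\; e(x) \;\leqm\; 2^{k-K(x|k)}
  \;\leqm\; 2^{k+K(k)-K(x)} \;\leqm\; 2^{k+K(k)-K(n)}.
\end{equation}
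Moreover,
\begin{gather}
  2^{\KM(x)-K(x)} \;\leqm\; e(x) \;\leqm\; 2^{\KM(x)-C(x)},\label{KC}\\
  M(\bar x_n|x_{<n}) \;\geqm\; 2^{\KM(x_{<n})-K(x)} \;\geqm\; 2^{-K(n)}.\label{low}
\end{gather}
\end{theorem}

Since $K(k)\leqa k$, the theorem implies both halves of \eqref{old}.
Besides halving the leading coefficient, it replaces $\Km$ by the
smaller $\KM$ and $K(n)$ by the larger $K(x)$.

\paradot{The date given the law}
For $k=\lceil\KM(x)\rceil$, bounds \eqref{main} and \eqref{KC} show
that $e(x)$ equals $2^{\KM(x)-K(x)}$ within a factor $O(2^{K(k)})$.
The quantity $2^{\KM-K}$ was studied by Andreev and Kumok \cite{AK14}
in connection with randomness tests. Here it has a direct reading.

\begin{corollary}[Error on an individual string]\label{corDate}
Let $p$ be any shortest input on which $U$ prints $x_{1:n}*$, and let
$k=\ell(p)$. Then
\begin{equation}\label{date}
  -\log e(x_{1:n}) \;=\; K(n|p)+O(\log(k+2)).
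\end{equation}
\end{corollary}

This extends the formula $M(0|1^{n-1})\eqm 2^{-K(n)}$ of \cite{Hut07}
from the sunrise to every string, with only a polynomial loss in $k$.
A date is dangerous when it is easy to describe {\em given the law}.
Apart from that polynomial, a complicated law raises the error above
$2^{-K(n)}$ only to the extent that it contains information about $n$.

\paradot{The last error}
Suppose $\KM(x_{1:n})\leq k$ and $e(x_{1:n})\geq\varepsilon$. Then
\eqref{KC} gives $C(n)\leqa k+\log(1/\varepsilon)$. So on all sequences
of complexity at most $k$, errors of size $\varepsilon$ cease after
time $B\!B(k+\log(1/\varepsilon)+O(1))$, where
$B\!B(j):=\max\{n:C(n)\leq j\}$ is the busy beaver function. The
deadline obtained from \eqref{old} has $2k$ as the leading term of
its argument.

%=====================================================================
\section{Worst-Case Sequences}\label{secWorst}
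%=====================================================================

I now show that \eqref{main} cannot be improved. Its leading term is
needed at every time $n$, and the term $K(k)$ is needed in full at
some times. Recall that
\[
  W(n,k) \;:=\; \max\{M(\bar x_n|x_{<n}) \,:\, \Km(x_{1:n})\leq k,\ \bar x_n\neq x_n\}.
\]

\begin{theorem}[Optimality]\label{thmWorst}
For all sufficiently large $k$ and all $n\geq 1$,
\begin{gather}
  \min\{1,2^{k-K(k,n)}\} \;\leqm\; W(n,k) \;\leqm\; \min\{1,2^{k-K(n|k)}\},\label{Wnk}\\
  \sup_n\; 2^{K(n)}W(n,k) \;\eqm\; 2^{k+K(k)}.\label{Wsup}
\end{gather}
Both remain true if $W$ is defined with $e(x_{1:n})$ in place of
$M(\bar x_n|x_{<n})$, or with $\KM$ in place of $\Km$.
\end{theorem}

\paradot{Every date has a bad sequence}
By \fact{d}, the two sides of \eqref{Wnk} differ by at most a factor
$O(2^{K(k)})$. The bad sequence begins with part of a shortest
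description of its own date. For an example, take a typical $n$, with
$K(n)\sim\log n$, and $k\sim\lambda\log n$, where $0<\lambda<1$. Then
$W(n,k)=n^{\lambda-1+o(1)}$. Bound \eqref{old} gives
$n^{2\lambda-1+o(1)}$, which is vacuous for $\lambda>\frac12$.

\paradot{All valid corrections}
By \eqref{Wsup} and \fact{e}, a computable integer function $g$ gives
a valid bound $W(n,k)=O(2^{k+g(k)-K(n)})$ if and only if
$\sum_k 2^{-g(k)}<\infty$. So $\log k+2\log\log k$ suffices, while
$\log k$ does not.

The obstruction is not specific to $M$. The proof of \eqref{Wsup}
finds a string $z$ of length $n-1$ with $K(n)\geqa k+K(k)$ such that
both $z0$ and $z1$ have monotone complexity at most $k$. Every
predictor, computable or not, has error at least $\frac12$ on one of
them.

%=====================================================================
\section{Prediction in the Long Run}\label{secLong}
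%=====================================================================

The strings that attain \eqref{Wsup} have length about $2^k$, and $M$
is still learning them. This section determines how much of the factor
$2^{K(k)}$ remains at later times.

\paradot{Choosing the threshold}
Inequality \eqref{tree} applies to $x$ at every threshold $2^{-j}$
with $j\geq\KM(x)$. If $B(x)$ is much smaller than $M(x)$, there is a
wide range of useful $j$, and some of them are simple numbers. Define
\[
  \tau(k,l):=\sum_{j=k}^{l}2^{-K(j)},\qquad
  \tau(k):=\tau(k,\infty),\qquad
  \kappa(k):=\min_{j\geq k}K(j).
\]
Clearly $1/\tau(k)\leq 2^{\kappa(k)}$. The functions $\kappa$ and
$-\log\tau$ are inverses of two versions of the busy beaver function,
which are compared in \cite{And17}. The function $\kappa$ also occurs
in \cite{LH15}, with time rather than complexity as its argument.

\begin{theorem}[Long-run bounds]\label{thmLong}
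{\rm(i)} There is a constant $c_1$ such that for all nonempty $x$ and
all integers $l\geq k\geq\KM(x)$ with $K(x)\geq l+K(k)+c_1$,
\begin{equation}\label{inter}
  e(x) \;\leqm\; 2^{\KM(x)-K(x)}\big/\tau(k,l).
\end{equation}
{\rm(ii)} For every computable sequence $\alpha$ and every integer
$k\geq\KM(\alpha)$,
\begin{equation}\label{lim}
  2^{\KM(\alpha)} \;\leqm\;
  \limsup_{n\to\infty}2^{K(n)}M(\bar\alpha_n|\alpha_{<n})
  \;\leqm\; \frac{2^{\KM(\alpha)}}{\tau(k)}
  \;\leq\; 2^{\KM(\alpha)+\kappa(k)}.
\end{equation}
{\rm(iii)} For every sufficiently large $k$ there is an eventually
zero sequence $\alpha$ with $\Km(\alpha)\leq k$ and
$\KM(\alpha)\equa k$ such that
\begin{equation}\label{limlow}
  \limsup_{n\to\infty}2^{K(n)}M(\bar\alpha_n|\alpha_{<n})
  \;\geqm\; 2^{k+\kappa(k)-K(\kappa(k))}.
\end{equation}
Parts {\rm(ii)} and {\rm(iii)} also hold for $e(\alpha_{1:n})$.
\end{theorem}

Bound \eqref{inter} is uniform in $x$, so it applies to the maximum
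defining $W$. Letting $n\to\infty$ and then $l\to\infty$, and using
\eqref{limlow} for the lower bound, we get
\[
  2^{k+\kappa(k)-K(\kappa(k))} \;\leqm\;
  \limsup_{n\to\infty}2^{K(n)}W(n,k) \;\leqm\; 2^{k+\kappa(k)}.
\]
This is the second formula of the introduction.

\paradot{The correction is tiny but unbounded}
By \eqref{lim}, the factor $2^{\KM(\alpha)}$ is needed for {\em every}
computable sequence. One might hope that it is also sufficient, but
\eqref{limlow} refutes this. More precisely, let $g$ be a
nondecreasing computable function on the natural numbers. Then
$\limsup_n 2^{K(n)}W(n,k)=O(2^{k+g(k)})$ if and only if $g$ is
unbounded. Necessity follows from \eqref{limlow}. For sufficiency, the
least $j$ with $g(j)>g(k)$ exceeds $k$ and is computable from $g(k)$,
so $\kappa(k)\leq g(k)+O_g(1)$.

\paradot{Why a busy beaver appears}
The proof of \eqref{limlow} builds a machine that gives all long
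strings with a certain prefix much more mass than $2^{-K}$ does.
Whenever the enumeration of $2^{-K}$ spends a fixed amount on such
strings, the machine moves on to longer ones. It can reuse its mass,
because mass on a string can be passed to extensions, whereas the mass
of $2^{-K}$ is spent for good. So there is a last move, although it
may come very late. Letting a construction play against the
enumeration of a complexity is a known technique
\cite{Gac83,AK14,And17}.

%=====================================================================
\section{Discussion}\label{secDisc}
%=====================================================================

\paradot{Limitations and open problems}
The exponents in \eqref{lim} and \eqref{limlow} differ by at most
$K(\kappa(k))+O(1)$, and I have not closed this gap. Nor do I have a
formula for $e(x)$ on individual strings that is exact within a
constant factor. Theorem \ref{thmWorst} shows that $2^{\KM(x)-K(x)}$
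is not one, and the strings $1^n$ rule out $2^{\KM(x)-C(x)}$.

Like \eqref{old}, the results concern the probability of wrong
{\em symbols}. They do not bound the defect $1-\sum_a M(a|x_{<n})$,
which behaves differently \cite{LH15}. They hold for all strings, but
on noisy data one should compare $M$ with the true conditional
probability, and $e$ does not measure this.

\paradot{Summary}
The following aspects of the instantaneous error are now settled
$(+)$ or remain open $(-)$:
\begin{itemize}\itemsep=0ex
\item[$+$] the best uniform exponent $k+K(k)-K(n)$, within $O(1)$,
\item[$+$] the worst case at every time $n$, within a polynomial in $k$,
\item[$+$] the normalized error on every string, within a polynomial in $k$,
\item[$+$] the valid computable corrections, for all $n$ and for $n\to\infty$,
\item[$-$] the long-run exponent beyond accuracy $O(\log\kappa(k))$,
\item[$-$] a constant-factor formula for individual strings.
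\end{itemize}

\paradot{Conclusion}
A single universal prediction pays for the complexity of the law only
once. Even this price is due only at dates that the law itself helps
to describe. The correction $K(k)$ is unavoidable while the law is
being learned, and later decreases to an inverse busy beaver term.

\appendix
%=====================================================================
\section{Proofs of (\ref{tree})--(\ref{limlow})}\label{secApp}
%=====================================================================

\paradot{Proof of the tree inequality \eqref{tree}}
The set $\{x:M(x)\geq\theta\}$ is closed under prefixes, so it suffices
to bound the sum over each of its finite nonempty prefix-closed
subsets $T$. For $z\in T$, let $S(z)$ be the sum of
$\min\{\theta,B(x)\}$ over all proper extensions $x\in T$ of $z$. I
show by induction from the leaves that
\[
  S(z) \;\leq\; 2(M(z)-\theta).
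\]
If $z$ is a leaf of $T$, then $S(z)=0$ and $M(z)\geq\theta$. If $z$ has
exactly one child $x$ in $T$, then $M(x)+B(x)\leq M(z)$ gives
\[
  S(z) \;\leq\; B(x)+2(M(x)-\theta) \;\leq\; 2(M(z)-\theta).
\]
If $z$ has $r\geq 2$ children in $T$, their masses sum to at most
$M(z)$, so
\[
  S(z) \;\leq\; r\theta+2(M(z)-r\theta) \;=\; 2M(z)-r\theta \;\leq\; 2(M(z)-\theta).
\]
At the root we obtain $S(\epsilon)\leq 2$. \qed

\paradot{Proof of the main bound \eqref{main}}
For $x\neq\epsilon$ let $P(x|k):=\frac12\min\{2^{-k-1},B(x)\}$ if
$M(x)>2^{-k-1}$, and let $P(x|k):=0$ otherwise. This function is lower
semi-computable, because $M$ and $B$ are. By \eqref{tree},
$\sum_x P(x|k)\leq 1$. The coding theorem \fact{b} therefore yields
\begin{equation}\label{cap}
  \min\{2^{-k},B(x)\} \;\leq\; 4P(x|k) \;\leqm\; 2^{-K(x|k)}
  \qquad\mbox{for all integers } k\geq\KM(x).
\end{equation}
Since $M(x)\geq 2^{-k}$, \eqref{eB} gives
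$e(x)\leq 2^k\min\{2^{-k},B(x)\}\leqm 2^{k-K(x|k)}$. The remaining
inequalities follow from $K(n)\leqa K(x)\leqa K(k)+K(x|k)$. \qed

\paradot{Proof of bounds \eqref{KC} and \eqref{low}}
Let $\beta:=\min\{M(x),B(x)\}$, so that $e(x)\eqm\beta/M(x)$ by
\eqref{eB}. The alphabet is finite, so
$K(x_{<n}a)\equa K(x_{<n})\equa K(x)$ for every $a\in\X$. By \fact{a},
$M(x_{<n}a)\geqm 2^{-K(x)}$ for every $a$. This proves the first
inequalities of \eqref{KC} and \eqref{low}. Applying \fact{b} to $M$
restricted to strings of length $n-1$ gives
$K(x_{<n}|n)\leqa\KM(x_{<n})$. Hence $K(x)\leqa K(n)+\KM(x_{<n})$,
which is the second inequality of \eqref{low}.

For the upper bound in \eqref{KC}, choose the integer $l\geq 1$ with
$2^{-l}<\beta\leq 2^{1-l}$. The set of nonempty $z$ with $M(z)>2^{-l}$
and $B(z)>2^{-l}$ contains $x$ and is enumerable given $l$. By
\eqref{tree} it has at most $2^{l+1}$ elements. Write the position of
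$x$ in its enumeration with exactly $l+1$ bits. The length of this
description reveals $l$, so $C(x)\leqa l$, and
$\beta\leqm 2^{-C(x)}$. \qed

\paradot{Proof of estimate \eqref{date}}
Let $x=x_{1:n}$, and write $\approx$ for equality within
$O(\log(k+2))$. By \fact{a} and \fact{f}, $\KM(x)\approx k$. Applying
\eqref{main} with the integer $\lceil\KM(x)\rceil\leq k$, together
with \eqref{KC}, gives $-\log e(x)\approx K(x)-k$.

Each input of length $k$ on which $U$ prints $x*$ contributes $2^{-k}$
to $M(x)$. So there are at most $2^kM(x)\leq(k+2)^{O(1)}$ of them, and
they can be enumerated given $x$ and $k$. Since also $x$ is computable
from $(p,n)$, we get $K(x)\approx K(p,n)$.

A monotone machine can read a prefix program for $p$ and then run $U$
on $p$. Hence $k\leqa K(p)\leqa k+K(k)$, so $K(p)\approx k$. Now
\fact{d} gives $K(x)\approx K(p,n)\approx k+K(n|p)$. \qed

\paradot{Proof of the worst-case bound \eqref{Wnk}}
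The upper bounds in \eqref{Wnk} and \eqref{Wsup} follow from
\eqref{main} and $K(n|k)\leqa K(x|k)$, for all variants of $W$. It
suffices to prove the lower bounds for $W$ as defined, since this is
the smallest variant. In both proofs I construct, for every large $j$,
a string with $\Km(x)\leq j+c_0$, where $c_0$ is a constant, and then
put $j=k-c_0$. This changes $K(k)$ and $K(k,n)$ only by $O(1)$.

Let $D$ be the set of concatenations $uv$, where $u$ is a halting
prefix program and $v$ is a halting prefix program with condition $u$.
The set $D$ is enumerable and prefix-free. Let $q\in D$ consist of
$j^*$ followed by a shortest program for $n$ given $j^*$. By
\fact{b}--\fact{d},
\[
  K(j,n) \;\leqa\; K(q) \;\leqa\; \ell(q) \;\equa\; K(j,n).
\]

Suppose first that $n\leq j$ or $\ell(q)\leq j$. Then $K(n)\leqa j$, so
$x=0^{n-1}1$ has $\Km(x)\leqa j$. Moreover
$M(0|x_{<n})\geq M(0^n)\geqm 1$, as required.

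Otherwise let $p:=q_{1:j}$ and $x:=p\,0^{n-j}$. For large $j$, the
string $p$ starts with $j^*$. A monotone machine can read $j^*$, read
on until it has $j$ bits, print these bits, and then print zeros. So
$\Km(x)\leqa j$. The string $x_{<n}1$ is computable from $q$, so
$M(x_{<n}1)\geqm 2^{-K(j,n)}$. Since $M(x_{<n})\leq M(p)$, it remains
to show that $M(p)\leqm 2^{-j}$.

This is the usual argument that shortest programs are random. For an
integer $d\geq 0$, call a binary string $s$ {\em $d$-heavy} if
$M(s)>2^{d-\ell(s)}$. The minimal $d$-heavy strings form a prefix-free
set, so they satisfy $\sum_s 2^{-\ell(s)}\leq 2^{-d}$. Let $D_d$ be the
set of elements of $D$ with a $d$-heavy prefix. It is enumerable given
$d$, and $\sum_{q'\in D_d}2^{-\ell(q')}\leq 2^{-d}$ by Kraft's
inequality. By \fact{b} and \fact{d}, every $q'\in D_d$ has
$K(q')\leqa\ell(q')-d+K(d)$. As $K(q)\equa\ell(q)$, the prefix $p$ of
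$q$ can be $d$-heavy only for $d=O(1)$. Thus $M(p)\leqm 2^{-j}$, and
$M(1|x_{<n})\geqm 2^{j-K(j,n)}$. \qed

\paradot{Proof of the lower bound in \eqref{Wsup}}
For a binary string $\sigma$, let $N(\sigma)$ be the integer with
binary expansion $1\sigma$. Consider the following monotone machine.
Having read $\sigma$, it prints zeros until its output has length
$N(\sigma)-1$. Call this output $z_\sigma$. It then reads one more bit
$b$, prints it, and repeats. This is possible because
$N(\sigma b)>N(\sigma)$. By \fact{a},
\[
  \Km(z_\sigma b) \;\leqa\; \ell(\sigma) \qquad\mbox{for } b=0 \mbox{ and } b=1.
\]
If $\sigma\neq\sigma'$ both have length $j$ and longest common prefix
$\rho$, then $z_\sigma$ and $z_{\sigma'}$ differ at position
$N(\rho)$. Also, $N$ is injective and $j=\lfloor\log N(\sigma)\rfloor$.
Using \fact{c} for the second sum, we get
\[
  \sum_{\ell(\sigma)=j}M(z_\sigma)\;\leq\; 1
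  \qquad\mbox{and}\qquad
  \sum_{\ell(\sigma)=j}2^{K(j)-K(N(\sigma))}\;\leqm\; 1.
\]
Adding the two sums and averaging, some $\sigma$ of length $j$ has
both $M(z_\sigma)\leqm 2^{-j}$ and $K(N(\sigma))\geqa j+K(j)$. Take
$n=N(\sigma)$ and $x=z_\sigma 0$. Then $\Km(x)\leqa j$ and
$M(1|x_{<n})\geqm 1$, so
$2^{K(n)}M(1|x_{<n})\geqm 2^{j+K(j)}$. \qed

\paradot{Proof of bounds \eqref{inter} and \eqref{lim}}
For $k\leq j\leq l$, \eqref{cap} gives
$\min\{2^{-l},B(x)\}\leqm 2^{-K(x|j)}$. Multiply by $2^{-K(j)}$ and
sum over $j$. By \fact{b},
$\sum_j 2^{-K(j)-K(x|j)}\leqm 2^{-K(x)}$, so for some constant $A$,
\[
  \tau(k,l)\,\min\{2^{-l},B(x)\} \;\leq\; A\,2^{-K(x)}.
\]
Choose $c_1>\log A$. Since $\tau(k,l)\geq 2^{-K(k)}$, the hypothesis on
$K(x)$ makes the minimum smaller than $2^{-l}$. So the minimum is
$B(x)$, and $e(x)\leq B(x)/M(x)$ gives \eqref{inter}.

For fixed $l$, the hypothesis holds for $x=\alpha_{1:n}$ and all large
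$n$, because $K(x)\geqa K(n)\to\infty$. Letting $n\to\infty$ and then
$l\to\infty$ proves the upper bound in \eqref{lim}. For the lower
bound, fix a program $q$ that computes $\alpha$ and a computable
pairing function. At the times $n=\langle q,i\rangle$, $i=1,2,\dots$,
one fixed algorithm computes $\alpha_{1:n}$ from $n$. So
$K(\alpha_{1:n})\leqa K(n)$, with a constant independent of $\alpha$.
By \eqref{low},
$2^{K(n)}M(\bar\alpha_n|\alpha_{<n})\geqm 2^{\KM(\alpha_{<n})}$ at
these times, and the right-hand side tends to $2^{\KM(\alpha)}$. \qed

\paradot{Proof of the long-run lower bound \eqref{limlow}}
The construction has an integer parameter $c\geq 1$, which is chosen
in Step 4. No hidden constant depends on $c$. Let $u_c:=0^c1$. Fix
computable nonnegative rationals $m_t(z)$ that increase to
$2^{-K(z)}$ as $t\to\infty$ and vanish for $\ell(z)>t$.

\smallskip
{\em Step 1: The schedule.}
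Put $L_0:=c+1$. Given $L_r$, let $t_r$ be the least $t$ with
\[
  \sum_{z=u_c*,\ \ell(z)>2L_r}m_t(z) \;>\; 2^{-c},
\]
and let $t_r:=\infty$ if there is none. This condition is decidable
for each $t$. If $t_r$ is finite, put $L_{r+1}:=2L_r+t_r$. In that case
\[
  Z_r \;:=\; \{z=u_c* \,:\, 2L_r<\ell(z)\leq L_{r+1}\}
\]
has $\sum_{z\in Z_r}2^{-K(z)}>2^{-c}$. The sets $Z_r$ are disjoint, so
there is a first $R$ with $t_R=\infty$. For $L:=L_R$ we have
\begin{equation}\label{sched}
  \sum_{z=u_c*,\ \ell(z)>2L}2^{-K(z)} \;\leq\; 2^{-c}
  \qquad\mbox{and}\qquad K(L)\;\leqa\; c.
\end{equation}
The first statement holds because $t_R=\infty$. The second is clear if
$R=0$. If $R>0$, consider the partial computable function that reads
$c$ off the beginning of $z$, computes $L_0,L_1,\dots$, and returns the
first $L_r\geq\ell(z)$. It maps all of $Z_{R-1}$ to $L$, so
$2^{-K(L)}\geqm 2^{-c}$ by \fact{c}.

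\smallskip
{\em Step 2: The machine.}
A single monotone machine $V$ handles all $c$. It reads a prefix
program for $c$ and prints $u_c$. It then performs rounds
$r=0,1,\dots$, each with two phases.
\begin{itemize}\itemsep=0ex
\item[(I)] It reads on until it has read exactly $L_r$ bits in total
  after the program for $c$. Let $p$ be these bits, and let $w$ be the
  whole input read so far. It pads its output with zeros to length
  $L_r$ and then prints $p$. Call the resulting output $y_w$.
\item[(II)] It performs $t_r$ steps of the following routine, where a
  step reads at most one bit and prints at most one symbol. Run the
  reference prefix machine with condition $w$ on the further input; if
  it halts with output $v$, print $v0^\infty$.
\end{itemize}
Phase (II) is effective, since $V$ can test after each step $t$ whether
$t=t_r$. When it ends, $V$ has read at most $L_r+t_r\leq L_{r+1}$ bits
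after the program for $c$, and has printed at most $2L_r+t_r=L_{r+1}$
symbols. So phase (I) of the next round is well defined.

Now consider the $2^L$ inputs $w=c^*p$ with $\ell(p)=L$. On each of
them $V$ reaches phase (II) of round $R$, which never ends. The strings
$y_w$ have length $2L$, start with $u_c$, and are distinct because they
end in $p$. By simulating $V$, one computes $c$, $L$, and $y_w$ from
$w$. By \fact{a},
\begin{equation}\label{Vcode}
  \Km(y_wv0^\infty) \;\leqa\; \ell(w)+K(v|w) \qquad\mbox{for all } v\in\X^*.
\end{equation}

\smallskip
{\em Step 3: A good input.}
The strings $u_1,u_2,\dots$ form a prefix-free set, so \fact{b} gives
$\sum_w M(y_w)\leq M(u_c)\leqm 2^{-K(c)}$. By \eqref{sched},
$\sum_w\sum_{v\neq\epsilon}2^{-K(y_wv)}\leq 2^{-c}$. Multiply these
inequalities by $2^{K(c)}$ and $2^c$, add them, and average over $w$.
As $\ell(w)=K(c)+L$, we find one $w$ with
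\begin{equation}\label{good}
  M(y_w) \;\leq\; A\,2^{-\ell(w)}
  \qquad\mbox{and}\qquad
  \sum_{v\neq\epsilon}2^{-K(y_wv)} \;\leq\; A\,2^{-c-L},
\end{equation}
where $A$ is an integer constant. Fix this $w$.

The function $P(v|w):=2^{c+L-K(y_wv)}/A$ for $v\neq\epsilon$ is lower
semi-computable in $(v,w)$, taking the value 0 where $y_w$ is
undefined. For our $w$ it sums to at most 1. So \fact{b} gives
$K(v|w)\leqa K(y_wv)-c-L$, and \eqref{Vcode} turns this into
\begin{equation}\label{gain}
  M(y_wv) \;\geqm\; 2^{c-K(c)}\,2^{-K(y_wv)} \qquad\mbox{for all } v\neq\epsilon.
\end{equation}

\smallskip
{\em Step 4: A sequence of complexity $k$.}
For $i\geq 0$ let $s_i:=y_w0^i1$ and $\alpha^i:=s_i0^\infty$. The $s_i$
are pairwise incomparable extensions of $y_w$. By \eqref{good}, we can
apply \fact{b} to $P(i|w):=2^{\ell(w)}M(s_i)/A$. Together with
\eqref{Vcode} this gives
\begin{equation}\label{level}
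  \ell(w)+K(i|w) \;\leqa\; \KM(s_i) \;\leq\; \KM(\alpha^i)
  \;\leq\; \Km(\alpha^i) \;\leqa\; \ell(w)+K(i|w).
\end{equation}
So $\Km(\alpha^i)$ is unbounded in $i$ and changes by $O(1)$ from $i$
to $i+1$. Since $K(c)\leqa c<L$, there is a constant $A'$ with
$\Km(\alpha^0)\leq 2L+A'$. By \eqref{sched}, there is a constant $A''$
with $K(2L+A')\leq c+A''$.

Choose $c:=\kappa(k)-A''-1$, which is positive for large $k$. Then
$K(2L+A')<\kappa(k)$, and the definition of $\kappa$ forces $2L+A'<k$.
Let $i$ be the least index with $\Km(\alpha^{i+1})>k$, and put
$\alpha:=\alpha^i$. By \eqref{level},
\[
  \Km(\alpha)\leq k \qquad\mbox{and}\qquad \KM(s_i)\equa\KM(\alpha)\equa k.
\]

\smallskip
{\em Step 5: The bad times.}
Let $n=\langle s_i,j\rangle$ with $j$ so large that $n>\ell(s_i)$. Then
$\alpha_{<n}$ extends $s_i$, so $M(\alpha_{<n})\leqm 2^{-k}$. One fixed
algorithm computes $\alpha_{<n}$ from $n$, so
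$K(\alpha_{<n}\bar\alpha_n)\leqa K(n)$. By \eqref{gain},
\[
  M(\bar\alpha_n|\alpha_{<n}) \;\geqm\; 2^{k+c-K(c)-K(n)}
\]
for infinitely many $n$. Finally $c\equa\kappa(k)$ and
$K(c)\equa K(\kappa(k))$, which proves \eqref{limlow}. \qed

\end{document}
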